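# One-Pass Spherical k-means Takes $\tilde\Theta(kd/\epsilon^2)$ Bits above Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

(Pratap et al., 2018) seed *Spherical k-means* with one pass over $n$ unit vectors in $\mathbb R^d$ and $\tilde O(k/\epsilon)$ sampled points, at expected cost $O(\log k)\Phi_{\rm OPT}+\epsilon\,{\rm AV}$. We determine the memory needed to bring the factor down to $1+\epsilon$. For their shifted objective, this amounts to additive error $\Theta(\epsilon n)$. For $k\ge2$, small $\epsilon$, worst-case stream order and every $d\ge C_0\log^5(k/\epsilon)$, we prove that $kd/\epsilon^2$ bits are necessary and sufficient, up to factors polylogarithmic in $k/\epsilon$ and a counter. Running time is unrestricted. The lower bound applies to algorithms that only output centers. For $d\ge C_0k\epsilon^{-2}\log(1/\epsilon)$ it loses no logarithms, and it survives $o(k/\epsilon^2)$ adaptive reads after the pass. For $d\ge{\rm poly}(k/\epsilon)$ and $n\le{\rm poly}(k/\epsilon)$ it is tight up to a constant. In that range Euclidean $k$-means on the same data needs only $O(kd/\epsilon+d\log n)$ bits, so constraining the centers to the sphere makes the problem provably harder.

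**Keywords:** Spherical k-means; Streaming; Lower bounds; Communication complexity.

## 1. Introduction

Given a multiset $\mathcal X$ of $n$ unit vectors, Spherical $k$-means (Dhillon and Modha, 2001) asks for a set $\mathbf C$ of $k$ unit vectors minimizing
$$\Phi_{\mathbf C}=\sum_{x\in\mathcal X}\min_{c\in\mathbf C}(1-\langle x,c\rangle).$$
We write $\Phi_{\rm OPT}$ for the minimum. The *angular variance* ${\rm AV}=n-\|\sum_x x\|$ is the minimum for one center, so $\Phi_{\rm OPT}\le{\rm AV}\le n$.

### 1.1. One-pass seeding for Spherical k-means

The seeding rule of (Endo and Miyamoto, 2015) makes $k$ passes. Following (Bachem et al., 2016), the algorithm SPKM-MCMC of (Pratap et al., 2018) replaces them by one pass and $O(k\epsilon^{-1}\log(k/\epsilon))$ Markov chain proposals. Its stated guarantee is $4(\log k+2)\Phi_{\rm OPT}+\epsilon\,{\rm AV}$.

Both spherical papers use the shifted dissimilarity $3/2-\langle x,c\rangle$. Every shifted cost lies in $[n/2,5n/2]$, so every solution is a 5-approximation. The question left open is how close to 1 a one-pass algorithm can bring the factor.

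Call an algorithm *$\epsilon$-accurate* if, on every input, with probability at least $2/3$,
$$\Phi_{\mathbf C}\le\Phi_{\rm OPT}+\epsilon n .$$
This gives a factor $1+2\epsilon$ for the shifted cost. Conversely, an expected cost of $(1+\epsilon)\Phi_{\rm OPT}+\epsilon\,{\rm AV}$, shifted or not, gives $8\epsilon$-accuracy by Markov's inequality. Our lower bounds therefore cover both conventions.

### 1.2. Our contribution

- We determine the memory of $\epsilon$-accurate one-pass algorithms, up to logarithms, from polylogarithmic dimension upwards.
- In high dimension we remove the logarithms and also allow random access after the pass, as SPKM-MCMC requires.

Below, $C_0,c_0,\epsilon_0$ are positive absolute constants.

**Theorem 1** *Let $k\ge2$, $\epsilon\le\epsilon_0$ and $d\ge C_0\log^5(k/\epsilon)$. For some $n\le{\rm poly}(k,d,1/\epsilon)$, every $\epsilon$-accurate one-pass algorithm uses*
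$$\Omega\!\left(\frac{kd}{\epsilon^2\log^{65}(k/\epsilon)}\right)$$
*bits. Conversely, $kd\epsilon^{-2}\log^{O(1)}(k/\epsilon)+O(\log n)$ bits suffice for all $n$ and $d$.*

**Theorem 2** *Let $k\ge2$, $\epsilon\le\epsilon_0$ and $d\ge C_0k\epsilon^{-2}\log(1/\epsilon)$. Suppose an $\epsilon$-accurate algorithm makes one pass with $S$ bits and then adaptively reads $R$ input points. For some $n=\Theta(k/\epsilon^2)$,*
$$S\ge c_0kd/\epsilon^2\qquad\text{or}\qquad R\ge c_0k/\epsilon^2 .$$

**Theorem 3** *For $\epsilon\in(0,1)$, there is a one-pass algorithm using*
$$O(kd/\epsilon^2+d\log n)+{\rm poly}(k,1/\epsilon,\log(nd))$$
*bits whose output satisfies $\Phi_{\mathbf C}\le\Phi_{\rm OPT}+\epsilon\,{\rm AV}+1/n$ with probability at least $2/3$. The same guarantee holds for the Euclidean $k$-means cost with $kd/\epsilon$ in place of $kd/\epsilon^2$.*

**Remark 1** The term $1/n$ is a rounding error. Both upper bounds end with an exhaustive search, so they bound memory and not time. We have not optimized the powers of the logarithm.

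**Remark 2** Up to rounding, SPKM-MCMC fits the model of Theorem 2. Its pass only needs $\sum_x x$. Its proposal distribution is within a constant factor of uniform, so each proposal costs $O(1)$ expected reads by rejection sampling. Now give any algorithm $R=O(k\epsilon^{-1}\log(k/\epsilon))$ reads and $O(Rd)$ bits. In high dimension, a guarantee $(1+\eta)\Phi_{\rm OPT}+\epsilon\,{\rm AV}$ then forces $\eta+\epsilon=\Omega(\sqrt{\epsilon/\log(k/\epsilon)})$.

### 1.3. Comparison with k-means and with earlier bounds

(Pratap et al., 2018) point out that $k$-means and Spherical $k$-means can cluster the same unit vectors differently. Theorems 2 and 3 show that their memory requirements differ too. The difference comes from clusters with a short mean, for which normalization magnifies the estimation error.

Streaming coresets give a factor $1+\epsilon$ with $\tilde O(kd/\epsilon^4)$ words (Cohen-Addad et al., 2025). Lower bounds on coreset size (Cohen-Addad et al., 2022; Hu et al., 2026) do not constrain other summaries.

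The closest result is that of (Zhu et al., 2024). They prove that a sketch of the $k$-means cost of *all* center sets needs $\Omega(kd\min\{\epsilon^{-2},d/\log d,n/k\})$ bits. Such a bound does not carry over to finding one good solution, as the Euclidean half of Theorem 3 shows. It also falls short of $kd/\epsilon^2$ when $d\ll\epsilon^{-2}$. Theorem 1 overcomes both limitations for the spherical problem, and improves the sketching bound as well (Section 4).

We borrow several ideas:

- Nearly orthogonal points tested against a pair of signed sums appear in (Zhu et al., 2024).
- Heavy points pin centers in (Heinrich et al., 2014), and (Woodruff, 2014) proves a related lower bound for outputting a subspace.
- Using the Fourier spectrum of a hypercube kernel in a sketching lower bound is due to (Li et al., 2021).
- Our treatment of reads resembles cell sampling (Panigrahy et al., 2010).

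The upper bounds assemble known tools. The lower bounds are our main contribution.

**Organization of the paper:** Section 2 fixes the model and lists the results we cite. Section 3 contains the proofs, Section 4 an application, and Section 5 open questions.

## 2. Background

Put $F(\mathbf C)=\sum_x\max_{c\in\mathbf C}\langle x,c\rangle=n-\Phi_{\mathbf C}$. The *excess* of $\mathbf C$ is ${\rm ex}(\mathbf C)=\max F-F(\mathbf C)$. The Euclidean cost is $\Psi_{\mathbf C}=\sum_x\min_c\|x-c\|^2$, with centers anywhere in $\mathbb R^d$. For unit centers, $\Psi_{\mathbf C}=2\Phi_{\mathbf C}$. We write $a_+=\max(a,0)$.

### 2.1. The model

An algorithm knows $n,k,d,\epsilon$. It sees the points in a worst-case order and keeps at most $S$ bits after each point. Computation is free, and in the lower bounds so are random bits. If Alice holds a prefix of the stream and Bob the rest, the algorithm yields a protocol in which Alice sends $S$ bits and Bob outputs $\mathbf C$. We prove lower bounds for such protocols.

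### 2.2. Known results

**(K1)** For every $\delta>0$, an $N\times t$ matrix of independent uniform $\pm t^{-1/2}$ entries has operator norm at most 2 with probability $1-\delta$, once $t/N$ exceeds a constant depending on $\delta$ (Vershynin, 2018, Theorem 4.6.1).

**(K2)** The majority function on $2h+1$ bits has, at a set of size $2j+1$, a Fourier coefficient of absolute value $4^{-h}\binom{2h}{h}\binom hj/\binom{2h}{2j}$ (O'Donnell, 2014, Theorem 5.19).

**(K3)** With probability $0.9$, a uniform sample of $k\epsilon^{-2}\log^{O(1)}(k/\epsilon)$ points estimates $F(\mathbf C)/n$ within $\epsilon$ for all $\mathbf C$ simultaneously (Fefferman et al., 2016).

**(K4)** A scaled sign matrix with ${\rm poly}(T,1/\epsilon,\log n)$ rows and a seed of ${\rm poly}(T,1/\epsilon,\log(nd))$ bits preserves, with probability $0.99$, all norms in $n$ fixed subspaces of dimension $T$ up to a factor $1\pm\epsilon$ (Clarkson and Woodruff, 2009).

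**(K5)** For a stream of $n$ points of $[\Delta]^p$, one can maintain, with probability $0.99$ and ${\rm poly}(k,p,1/\epsilon,\log(n\Delta))$ bits, a weighted set that gives every $\Psi_{\mathbf C}$ up to a factor $1\pm\epsilon$ (Chen, 2009; Cohen-Addad et al., 2025).

## 3. Our results: recovering signed sums from cluster centers

### 3.1. An estimation problem

Let $K=\lfloor k/2\rfloor$ and $N=Km$. Alice holds independent uniform vectors $y_{ji}\in\{\pm t^{-1/2}\}^t$, for $j\le K$ and $i\le m$. They form the rows of a matrix $Y$ with blocks $Y_1,\dots,Y_K$. Bob holds an independent input that determines sign vectors $s_j\in\{\pm1\}^m$. After receiving a message $M$ of $S$ bits, he must estimate
$$g=(g_1,\dots,g_K),\qquad g_j=\sum_i s_{ji}y_{ji}.$$
We write $P$ for the projection onto the space $\mathbb R^t$ containing the $y_{ji}$.

We use the level-1 inequality. If $Z$ is the mean of $Y$ given an event of probability $p$, then
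$$\|Z\|_F^2\le(2/t)\ln(1/p).\tag{1}$$
Indeed, Jensen's inequality gives $pe^{t\|Z\|_F^2}\le\mathbb Ee^{t\langle Z,Y\rangle}\le e^{t\|Z\|_F^2/2}$. In the next two proofs we fix the protocol's coins.

**Lemma 4** *If $\mathbb E[s_js_j^T]\succeq\lambda I$ for all $j$, then every estimate satisfies $\mathbb E\|\hat g-g\|^2\ge\lambda(N-2S/t)$.*

**Proof** Let $Z=\mathbb E[Y\mid M]$. By (1), $\mathbb E\|Z\|_F^2\le2S/t$. The best estimate of $g_j$ is $s_j^TZ_j$. Since $s$ is independent of $Y$, its total error is at least $\lambda\,\mathbb E\|Y-Z\|_F^2=\lambda(N-\mathbb E\|Z\|_F^2)$. ∎

**Lemma 5** *There is a constant $c_1>0$ with the following property. Let $s$ be uniform, and let Bob also read $R$ rows of $Y$ adaptively. If $N\ge1/c_1$, $t\ge N/c_1$, $S\le c_1Nt$ and $R\le c_1N$, then $\mathbb E\|\hat g-g\|^2\ge N/2$.*

**Proof** By (K1), the event $\mathcal E=\{\|Y\|_{\rm op}\le2\}$ has probability at least $0.99$. Append its indicator to $M$. Assume Bob reads exactly $R$ distinct rows, and put $\mathcal L=\ln\binom NR$.

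For each fixed set $Q$ of $R$ rows, let $Z_Q=\mathbb E[Y\mid M,Y_Q]$. Let $A_Q$ be block diagonal with blocks $Z_{Q,j}Z_{Q,j}^T$. Whether Bob reads exactly $Q$ is determined by $(M,s,Y_Q)$. So the conditional mean $\bar g$ of $g$ given Bob's view satisfies $\|\bar g\|^2=s^TA_Qs$ for the set $Q$ he reads.

Let $p_Q$ be the conditional probability of the actual message given $Y_Q$. Applying (1) to the other rows gives ${\rm tr}A_Q\le R+(2/t)\ln(1/p_Q)$. Also $\mathbb E[1/p_Q]\le2^{S+1}$. Summing over $Q$ and using Jensen's inequality,
$$\mathbb E\max_Q{\rm tr}A_Q\le R+2(S+1+\mathcal L)/t .$$

On $\mathcal E$, convexity of the norm gives $0\preceq A_Q\preceq4I$. Comparing signs with Gaussians,
$$\mathbb E_s\,e^{s^TA_Qs/16}\le\det(I-A_Q/8)^{-1/2}\le e^{{\rm tr}A_Q/8}.$$
Hence $\mathbb E_s\max_Q(s^TA_Qs-2\,{\rm tr}A_Q)\le16\mathcal L$ on $\mathcal E$. For every $Y$ we have $\mathbb E_s\|g\|^2=N$. Therefore
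$$\mathbb E\|\hat g-g\|^2\ge\mathbb E\big[(\|g\|^2-\|\bar g\|^2)\mathbf 1_{\mathcal E}\big]\ge0.99N-2R-\frac{4(S+1+\mathcal L)}t-16\mathcal L .$$
Since $\mathcal L\le c_1N\ln(e/c_1)$, this is at least $N/2$ for small $c_1$. ∎

**Lemma 6** *Let $\mathcal G$ be a set of inputs on which $\|g\|\le2\sqrt N$. Suppose that on each input in $\mathcal G$ a protocol achieves $\|\hat g-g\|\le\Delta$ with probability $2/3$. Then $T$ independent copies yield an estimate with mean squared error at most*
$$9\Delta^2+11N\big(\Pr[\mathcal G^c]+e^{-T/18}\big)^{1/2}.$$

**Proof** Choose an estimate within $2\Delta$ of more than half of the estimates, or 0 if there is none. Project it onto the ball of radius $2\sqrt N$. On $\mathcal G$, Hoeffding's inequality shows that the error is at most $3\Delta$, except with probability $e^{-T/18}$. Otherwise the error is at most $2\sqrt N+\|g\|$. Apply Cauchy–Schwarz with $\mathbb E\|g\|^4\le3N^2$. ∎

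### 3.2. High dimension: proof of Theorem 2

**The instance.** Let $m$ be a perfect square, $L=1000$ and $W=L\sqrt m$. Write $\mathbb R^d=\mathbb R^{N+1}\oplus\mathbb R^t$, where the first summand has orthonormal basis $e_0$, $e_{ji}$. Let $s$ be uniform.

- Alice streams the points $\pm x_{ji}$, where $x_{ji}=(e_{ji}+y_{ji})/\sqrt2$.
- Bob streams $W$ copies of each of $k$ *anchors*. These are $a_{j\pm}=\pm m^{-1/2}\sum_is_{ji}e_{ji}$ and, if $k$ is odd, $a_0=e_0$.

Thus $2N\le n\le4LN$. Let $\mathcal G$ be the event that $\|Y\|_{\rm op}\le2$ and $|\langle y_{ji},g_l\rangle|\le2$ for all $j,i,l$. By Hoeffding's inequality, the second condition fails with probability at most $2NKe^{-t/(2m)}$. With (K1), $\Pr[\mathcal G^c]$ is below any desired constant once $t/(N+m\log m)$ is a large constant.

Assume $\mathcal G$. Then $\|g_j\|\le2\sqrt m$, and Alice's points satisfy $\sum_x xx^T\preceq5I$.

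**The planted solution.** Cluster $h=(j,\pm)$ consists of the copies of $a_h$ and the points $\pm s_{ji}x_{ji}$. The copies of $a_0$, if present, form their own cluster. The sum of cluster $(j,\pm)$ is
$$G_h=W'a_h\pm g_j/\sqrt2,\qquad W'=W+\sqrt{m/2}.$$
Put $c_h^*=G_h/\|G_h\|$. For all $h$ we have $W\le\|G_h\|\le2W$ and $\|c_h^*-a_h\|\le1/8$.

A point $x$ of Alice in cluster $h$ has $\langle x,G_h\rangle\ge L/\sqrt2-1$, and $\langle x,G_l\rangle\le1$ for $l\ne h$. So it prefers $c_h^*$ to every other planted center by a margin of at least $\theta=1/(4\sqrt m)$.

**Stability.** Take any $\mathbf C$. Call $a_h$ *matched* if some center is at distance less than $1/\sqrt2$ from it, and label the nearest such center $c_h$. These centers are distinct, because anchors are at least $\sqrt2$ apart. Give the remaining labels to the remaining centers arbitrarily. Bob can compute this labeling. Put $\delta_h=c_h-c_h^*$ and $\Gamma=\sum_h\|\delta_h\|^2$.

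Assigning cluster $h$ to $c_h$ has value
$$\sum_h\|G_h\|(1-\|\delta_h\|^2/2)\le\max F-W\Gamma/2 .$$
We now bound the gain from reassigning points. Since $(a-\theta)_+\le a^2/(4\theta)$, a point of Alice in cluster $h$ gains at most
$$\max_{l\neq h}(\langle x,\delta_l-\delta_h\rangle-\theta)_+\le2\sqrt m\sum_l\langle x,\delta_l\rangle^2 .$$
These gains total at most $10\sqrt m\,\Gamma$. A matched anchor gains nothing. Each copy of an unmatched anchor gains at most
$$\tfrac12\big(\|a_h-c_h\|^2-\tfrac12\big)\le\tfrac12\big(\|\delta_h\|^2-\tfrac14\big)\le\tfrac{15}{32}\|\delta_h\|^2,$$
where the last step uses $\|\delta_h\|\le2$. Altogether,
$${\rm ex}(\mathbf C)\ge(W/32-10\sqrt m)\Gamma\ge W\Gamma/50 .$$

**Decoding.** Bob sets $\hat g_j=\sqrt2\,W'Pc_{j+}$. With $c^*_{j+}$ in place of $c_{j+}$, this would be $(W'/\|G_{j+}\|)g_j$, which is within $3\sqrt m/L$ of $g_j$. So
$$\|\hat g-g\|\le2W\sqrt\Gamma+3\sqrt N/L .$$
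If ${\rm ex}(\mathbf C)\le\epsilon n$, then $W^2\Gamma\le200L^2\epsilon\sqrt m\,N$. Take $\sqrt m=\lfloor c_2/\epsilon\rfloor$, with a constant $c_2$ small enough that $\|\hat g-g\|\le\sqrt N/10$. The hypothesis on $d$ makes $t\ge d/2$ as large as required above and in Lemma 5.

By Lemma 6, a constant number $T$ of copies gives mean squared error below $N/2$. Each read of the input costs Bob at most one row of $Y$. Lemma 5 therefore gives $TS>c_1Nt$ or $TR>c_1N$. Since $N=\Theta(k/\epsilon^2)$, the theorem follows. ∎

### 3.3. From polylogarithmic dimension upwards

**Intuition:** Two obstacles appear when $d\ll m$. First, Bob can no longer select arbitrary signs. We let him select majority functions instead, which have large margin and are still rich enough for Lemma 4.

Second, the anchors must be much heavier than $\|g_j\|\approx\sqrt m$, so $g_j$ barely moves the centers. Bob fixes this by adding a Gaussian cloud, which rewards two centers for moving apart. The cloud is rotation invariant, so it decides how far they move but not in which direction. The small vector $g_j$ breaks the tie.

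**Parameters.** Let $\ell=\lceil3\log_2(k/\epsilon)\rceil$. By the choice of $\epsilon_0$, we may assume that $\ell$ exceeds any fixed constant. Until the last step, assume $\epsilon\le\ell^{-32}$.

Let $m$ be the largest power of 4 not exceeding $\epsilon^{-2}\ell^{-64}$, and let $r=1+\log_2m$. Then $r$ is odd, $r\le\ell$ and $2km\le e^\ell$.

Write $\mathbb R^d=\mathbb R^p\oplus\mathbb R^r\oplus\mathbb R^t$, with $p=O(\log k)$ and $t\ge d/2\ge\ell^5$. In $\mathbb R^p$ fix unit vectors $f_0,\dots,f_K$ with pairwise inner products at most $1/8$; random vectors will do. The *caps* $\{c:\|c\|=1,\ \langle f_j,c\rangle>3/4\}$ are then disjoint. Set
$$\nu=\max(t^{-1/2},m^{-1/2}),\qquad\theta=\ell\nu,\qquad\tau=\ell^5\nu,\qquad W=\ell^{14}m\nu,$$
$$\beta=\ell^{-2},\qquad\rho=\ell^{-4},\qquad\Lambda=2/\theta\le2\sqrt m/\ell .$$

Let $u_1,\dots,u_m$ be the vectors of $\{\pm r^{-1/2}\}^r$ whose last coordinate is positive. Bob draws independent uniform $b_j\in\{\pm r^{-1/2}\}^r$ and sets $s_{ji}={\rm sign}\langle u_i,b_j\rangle$. Note that $|\langle u_i,b_j\rangle|\ge1/r$.

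**Lemma 7** $\mathbb E[s_js_j^T]\succeq r^{-2}I$.

**Proof** Write $r=2h+1$, so $m=4^h$. The coefficient in (K2) at a set of size $2a+1$ equals
$$4^{-h}\binom{2a}a\binom{2h-2a}{h-a}\Big/\binom ha .$$
This is at least $2^{-h}/r$, by $\binom{2a}a\ge4^a/\sqrt{4a+1}$, $\binom ha\le2^h$ and the AM–GM inequality. For $\alpha\in\mathbb R^m$, Parseval's identity in $b_j$ gives
$$\mathbb E\langle\alpha,s_j\rangle^2\ge\frac1{mr^2}\sum_{|I|\text{ odd}}\Big(\sum_i\alpha_i\chi_I(\sqrt r\,u_i)\Big)^2=\frac{\|\alpha\|^2}{r^2}.$$
The last step holds because the odd characters $\chi_I$ restrict to all $m$ characters of the half cube. ∎

**The instance.** We first use weighted points. A vector $x$ of *mass* $w$ stands for $x/\|x\|$ with weight $w\|x\|$, and contributes $w\max_c\langle x,c\rangle$ to $F$. Group $j\in\{1,\dots,K\}$ has three parts:

- Alice's vectors $x_{ji\pm}=\tau f_j\pm s_{ji}(\tau u_i/10+y_{ji})$, each of mass 1. As a set, they do not depend on $s$.
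- Bob's anchors $a_{j\pm}=\sqrt{1-\beta^2}f_j\pm\beta b_j$, each of mass $W$.
- Bob's cloud $10\ell f_j+z$, with $z\sim\mathcal N(0,I_t)$, of total mass $2m/\sqrt t$.

If $k$ is odd, Bob adds a group 0 consisting of the single anchor $f_0$, of mass $W$. There are $k$ anchors, and the total weight is $\mathcal W\le4N\ell^{14}$.

**Lemma 8** *There is an event $\mathcal G$ of probability at least $1-3e^{-\ell}$ on which, for all $j$ and all unit vectors $c$,*
$$\big|\|g_j\|-\sqrt m\big|\le\ell^{-3/2}\sqrt m,\qquad\sum_{l,i}(|\langle y_{li},c\rangle|-\theta)_+\le\|Pc\|^2/\theta .\tag{2}$$

**Proof** The ratio $\|g_j\|^2/m$ is an average of $t\ge\ell^5$ independent subexponential variables of mean 1. By Bernstein's inequality, the first bound fails for some $j$ with probability at most $2Ke^{-\Omega(\ell^2)}\le e^{-\ell}$.

A fixed signed sum $v$ of $q$ distinct rows satisfies $\mathbb Ee^{t\|v\|^2/(4q)}\le2^{t/2}$. So $\|v\|^2\le2q+8q^2\ell/t$, except with probability $e^{-2q\ell}$. There are at most $(2N)^q\le e^{q\ell}$ such sums. Thus, except with probability $2e^{-\ell}$, every such sum has $\|v\|\le\sqrt{2q}+\theta q/2$. The second sum in (2) is then at most $\max_q(\sqrt{2q}\,\|Pc\|-\theta q/2)\le\|Pc\|^2/\theta$. ∎

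We assume $\mathcal G$ in the next two lemmas. For $j\ge1$, let $V_j(c_+,c_-)$ be the value of group $j$ when $a_{j\pm}$ and the $x_{ji\pm}$ use $c_\pm$, and each cloud point uses the better of the two centers.

**Lemma 9** *For each $j\ge1$, some pair of unit vectors attains a value $V_j^*\ge2W$ with the following property. From any unit vectors with $\|c_\pm-a_{j\pm}\|\le\rho$, Bob can compute $\omega_j\in\mathbb R^t$ with $\|\omega_j\|\le1$ such that $\xi_j=\|g_j\|-\langle g_j,\omega_j\rangle_+$ satisfies*
$$V_j(c_+,c_-)+\Lambda\big(\|Pc_+\|^2+\|Pc_-\|^2\big)\le V_j^*-\frac{\xi_j}{6\ell^{14}}+\frac{2\sqrt m}{\ell^{28}} .$$

**Proof** Drop the index $j$ and write $c_\pm=\bar c\pm v$. Then $\langle\bar c,v\rangle=0$ and $\|\bar c\|^2+\|v\|^2=1$. Adding up the three parts of the group,
$$\frac V2=A\langle f,\bar c\rangle+\langle B,v\rangle+\langle g,v\rangle+\frac m{\sqrt t}\,\mathbb E\big|10\ell\langle f,v\rangle+\langle z,v\rangle\big|,\tag{3}$$
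where
$$A=W\sqrt{1-\beta^2}+m\tau+\frac{10\ell m}{\sqrt t},\qquad B=W\beta b+\frac\tau{10}\sum_is_iu_i\in\mathbb R^r .$$
Put $\kappa=\sqrt{2/\pi}$, $D=(A^2+\|B\|^2)^{1/2}$ and $H=\kappa m/\sqrt t+\|g\|$. Then
$$W\le D\le2W,\qquad m\nu/2\le H\le3m\nu .$$
The pair $c_\pm\propto Af\pm(B+Hg/\|g\|)$ attains $V^*=2\sqrt{D^2+H^2}$.

For the upper bound, we first control the cloud term. For a standard normal $Z$,
$$\mathbb E|a+\sigma Z|\le\sqrt{\kappa^2\sigma^2+2a^2}.\tag{4}$$
It suffices to check $\sigma=1$. For $|a|\ge1$, the left side is at most $\sqrt{1+a^2}$. For $|a|\le1$, it is at most $\kappa(1+a^2/2)$, because it is even in $a$ with second derivative at most $\kappa$. Both bounds imply (4).

Let $\alpha=\langle f,\bar c\rangle$ and $\gamma=\|\bar c-\alpha f\|$. Closeness to the anchors gives $\alpha\ge1/2$ and $\|v\|\le2\beta$. From $\langle\bar c,v\rangle=0$ we get $|\langle f,v\rangle|\le4\beta\gamma$, so $|10\ell\langle f,v\rangle|\le40\gamma/\ell$. By (4), the last term of (3) is at most $\kappa m\zeta/\sqrt t$, where
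$$\zeta=(\|Pv\|^2+\gamma^2)^{1/2}.$$

Define $\omega=Pv/\zeta$, or $\omega=0$ if $\zeta=0$. The squares of $\alpha$, of $\zeta$, and of the norm of the $\mathbb R^r$-component of $v$ sum to at most 1. Moreover $\|Pc_+\|^2+\|Pc_-\|^2\le2\zeta^2$. So half of the left side in the lemma is at most
$$D\sqrt{1-\zeta^2}+(H-\xi)\zeta+\Lambda\zeta^2 .$$

If $\zeta\ge4H/D$, this is at most $D-D\zeta^2/4+H\zeta\le D$, because $\Lambda\le D/4$. Otherwise $\Lambda\zeta^2\le144\Lambda\ell^{-28}\le\sqrt m\,\ell^{-28}$. In both cases it is at most
$$\sqrt{D^2+(H-\xi)^2}+\sqrt m\,\ell^{-28}.$$
Finally, since $0\le\xi\le H$,
$$\sqrt{D^2+H^2}-\sqrt{D^2+(H-\xi)^2}\ge\frac{H\xi}{6W}\ge\frac{\xi}{12\ell^{14}} .\qquad∎$$

The next lemma rules out gains from moving centers or points between groups.

**Lemma 10** *From any $\mathbf C$, Bob can compute $\hat g$ with*
$$\|\hat g-g\|^2\le96\,\ell^{14}\sqrt m\;{\rm ex}(\mathbf C)+3N\ell^{-3}.$$

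**Proof** Put $V_0^*=W$ if group 0 exists. By Lemma 9, $\max F\ge\sum_jV_j^*$.

Call a group *starved* if one of its anchors has no center within distance $\rho$. Call it *good* if it is not starved and its cap contains exactly as many centers as it has anchors. Call it *bad* otherwise, and let $J$ be the number of bad groups.

A group that is not starved has at least as many centers in its cap as it has anchors. Each starved group frees at most two centers. Hence at least $J/3$ groups are starved, and at most $2J$ centers lie outside the good caps.

*Overflow.* Define the overflow of $x_{ji\pm}$ as $\sum_{c\in\mathbf C}(|\langle y_{ji},c\rangle|-\theta)_+$, and that of a cloud point as $\sum_{c\in\mathbf C}(|\langle z,c\rangle|-\ell)_+$. By (2) and the Gaussian tail bound, the total overflow, weighted by mass, is at most
$$\Lambda\sum_{c\in\mathbf C}\|Pc\|^2+2Kmk\,e^{-\ell^2/2}\le\Lambda\sum_{c\in\mathbf C}\|Pc\|^2+e^{-\ell}.\tag{5}$$

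*Good groups.* Let $j\ge1$ be good, with centers $c_\pm$ near $a_{j\pm}$. Each anchor prefers its own center. Let $x^0$ be $x_{ji\pm}$ with its $\mathbb R^t$-component removed. Then
$$\langle x^0,c_\pm-c_\mp\rangle\ge\tau\Big(\frac{\beta}{5r}-3\rho\Big)\ge2\theta .$$
For a center $c$ outside the cap, $\langle f_j,c_\pm-c\rangle\ge0.24$. So $\langle x^0,c_\pm-c\rangle\ge0.04\tau\ge2\theta$ as well. Thus $x_{ji\pm}$ gains at most its overflow by leaving $c_\pm$.

Likewise $\langle10\ell f_j,c_\pm-c\rangle\ge2\ell$, so a cloud point gains at most its overflow by leaving the pair. The group therefore contributes at most $V_j(c_+,c_-)$ plus its overflow.

If group 0 is good, with center $c$, then $W\langle f_0,c\rangle+\Lambda\|Pc\|^2\le V_0^*$, because $\Lambda\le W/2$.

*Bad groups.* Apart from overflow, Alice's vectors and the cloud of a bad group contribute at most
$$2m(1.1\tau+\theta)+22\ell m/\sqrt t\le3m\tau .$$
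Its anchors contribute at most $V_j^*$, and at most $V_j^*-W\rho^2/2=V_j^*-\ell m\tau/2$ if the group is starved. The centers outside the good caps add at most $2J\Lambda\le Jm\tau$ to (5). The bad groups thus lose at least $J(\ell/6-4)m\tau\ge J\sqrt m$ in total.

Combining these bounds with Lemma 9,
$${\rm ex}(\mathbf C)\ge\frac1{6\ell^{14}}\sum_{j\ge1\text{ good}}\xi_j+J\sqrt m-3K\sqrt m\,\ell^{-28}.\tag{6}$$

*Decoding.* Bob sets $\hat g_j=\sqrt m\,\omega_j$ for good groups and $\hat g_j=0$ for bad ones. A bad group has squared error at most $4m$. For a good group,
$$\big\|g_j-\|g_j\|\omega_j\big\|^2\le2\|g_j\|\big(\|g_j\|-\langle g_j,\omega_j\rangle\big)\le4\|g_j\|\xi_j .$$
With (2), this gives $\|\hat g_j-g_j\|^2\le16\sqrt m\,\xi_j+2m\ell^{-3}$. Summing over $j$ and applying (6) proves the lemma. ∎

**Combining the lemmas: proof of Theorem 1.** We first remove the weights. All of Alice's vectors have the same norm $\eta$. She streams $q$ normalized copies of each. Bob's total weight $\mathcal W_B$ does not depend on his input. He streams $\lceil q\mathcal W_B/\eta\rceil$ unit vectors, chosen so that $\eta/q$ times the value of the whole stream is within $\epsilon\mathcal W$ of $F(\mathbf C)$ for every $\mathbf C$. Sampling from his weighted set shows that such vectors exist for some $q={\rm poly}(k,d,1/\epsilon)$, by Hoeffding's inequality and a net over $\mathbf C$.

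We have $n\eta/q\le2\mathcal W$. So an output with error $\epsilon n$ on the stream has excess at most $4\epsilon\mathcal W\le16\epsilon N\ell^{14}$ on the weighted instance. Since $\epsilon\sqrt m\le\ell^{-32}$, Lemma 10 gives $\|\hat g-g\|^2\le4N\ell^{-3}$ on $\mathcal G$.

Apply Lemma 6 with $T=18\ell$. The mean squared error is at most
$$36N\ell^{-3}+22Ne^{-\ell/2}<N/(2\ell^2).$$
By Lemmas 4 and 7, it is at least $\ell^{-2}(N-2TS/t)$. Hence
$$S\ge\frac{Nt}{72\ell}=\Omega\Big(\frac{kd}{\epsilon^2\ell^{65}}\Big).$$

If instead $\epsilon>\ell^{-32}$, it suffices to prove $S=\Omega(kd)$. Let Alice stream $k$ independent uniform vectors of $\{\pm d^{-1/2}\}^d$, so that $\Phi_{\rm OPT}=0$, and fix the coins. By Hoeffding's inequality and a union bound over assignments, a fixed $\mathbf C$ has $F(\mathbf C)\ge k/2$ with probability at most $k^ke^{-kd/8}$. So $2^Sk^ke^{-kd/8}\ge2/3$, which gives $S=\Omega(kd)$.

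For the upper bound, keep the sample of (K3) by reservoir sampling. Round each sampled point to within distance $\epsilon$, using $O(d\log(2/\epsilon))$ bits. The optimum of the rounded sample is $O(\epsilon)$-accurate, and rescaling $\epsilon$ completes the proof. ∎

### 3.4. Matching the constant: proof of Theorem 3

We store a subspace containing a good solution, and find that solution with a low-dimensional sketch. The first step combines sampled means (Inaba et al., 1994), length-squared sampling (Frieze et al., 2004) and unbiased rounding (Alistarh et al., 2017). We treat finite precision at the end.

**The subspace.** Let $\mu_i$ be the mean of the first $i$ points. Put $h_1=\sqrt n\,\mu_n$ and $h_i=\sqrt{(i-1)/i}\,(x_i-\mu_{i-1})$ for $i\ge2$. This is the Helmert transform, an orthogonal transformation of the sequence $(x_i)$. Therefore
$${\rm Var}:=\sum_{i\ge2}\|h_i\|^2=n(1-\|\mu_n\|^2)\le2\,{\rm AV}.$$

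Using $T$ independent reservoirs, sample indices $i\ge2$ with probabilities $p_i=\|h_i\|^2/{\rm Var}$. For each, store a vector $\tilde h_i$ obtained by unbiased rounding of the coordinates of $h_i/\|h_i\|$ to multiples of $d^{-1/2}$. It takes $O(d)$ bits and has $\mathbb E\|\tilde h_i\|^2\le5/4$. Let $U$ be the span of $\mu_n$ and the stored vectors.

Fix an optimal partition, and let $\mu_\pi$ be the mean of its cluster $\pi$. Then $\sqrt{|\pi|}\,\mu_\pi=\sum_i\alpha_ih_i$ for a unit vector $\alpha$. Add $\alpha_1h_1$ to the average of $\alpha_i\|h_i\|\tilde h_i/p_i$ over the samples. This is an unbiased estimate of $\sqrt{|\pi|}\,\mu_\pi$ that lies in $U$ and has variance at most $2{\rm Var}/T$. So with probability $0.9$,
$$\mathcal D:=\sum_\pi|\pi|\,{\rm dist}(\mu_\pi,U)^2\le40k\,{\rm AV}/T .$$

For the Euclidean cost, projecting the optimal centers onto $U$ loses at most $\mathcal D$. Hence $T=O(k/\epsilon)$ suffices.

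For the spherical cost, put $a=\|\mu_\pi\|$ and $\delta={\rm dist}(\mu_\pi,U)$. The best unit vector of $U$ loses $\lambda=a-\sqrt{a^2-\delta^2}$ per point of $\pi$. Since $\lambda\le\delta$ and $a\lambda\le\delta^2$, we have $\lambda\le(1-a)\delta+\delta^2$. By Cauchy–Schwarz, the total loss is at most $\sqrt{\Phi_{\rm OPT}\mathcal D}+\mathcal D$. This is at most $2\epsilon\,{\rm AV}$ for $T=\lceil40k/\epsilon^2\rceil$.

**Choosing the centers.** Independently draw a matrix $\Pi$ as in (K4), for the subspaces $U+{\rm span}(x_i)$. Run (K5) on the points $\Pi x_i$. Together these give $\Psi_{\mathbf C}$ up to a factor $1\pm O(\epsilon)$ for all $\mathbf C\subset U$. Minimize this estimate over unit centers in $U$ for the spherical problem, and over the unit ball of $U$ for the Euclidean one. Both optima are at most $2{\rm AV}$, so the additional loss is $O(\epsilon)\,{\rm AV}$. Now rescale $\epsilon$.

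**Precision.** Round the inputs to a grid of mesh $\varsigma/\sqrt d$, where $\varsigma$ is a small constant times $n^{-2}$. The running sum then takes $O(d\log n)$ bits, and the points $\Pi x_i$ lie on a grid. Rounding changes each of $\sqrt{\rm Var}$, $\sqrt{\mathcal D}$ and $\sqrt{\Psi_{\mathbf C}}$ by at most $\varsigma\sqrt n$. It therefore changes the final bound by $O(\varsigma n)\le1/n$. ∎

## 4. Application of the results: sketching the k-means cost

**Corollary 11** *Let $k\ge2$, $\epsilon\le\epsilon_0/5$ and $d\ge C_0\log^5(k/\epsilon)$. Consider a sketch of a multiset of unit vectors that, with probability $2/3$, gives $\Psi_{\mathbf C}$ up to a factor $1\pm\epsilon$ for all $\mathbf C$ simultaneously. In the worst case it has $\Omega(kd\epsilon^{-2}\log^{-65}(k/\epsilon))$ bits.*

**Proof** Alice sends the sketch. For unit centers, it gives her share of $\Phi_{\mathbf C}$ within $2\epsilon n$. Bob adds his own share and minimizes to within $\epsilon n$. This protocol is $5\epsilon$-accurate, so the proof of Theorem 1 applies. ∎

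For $C_0\log^5(k/\epsilon)\le d\le\epsilon^{-2}$, this replaces the factor $d/\log d$ in the bound of (Zhu et al., 2024) by $\epsilon^{-2}$, up to factors polylogarithmic in $k/\epsilon$.

## 5. Concluding Remarks

Above polylogarithmic dimension, a one-pass algorithm with error $\epsilon n$ cannot use substantially less memory than a uniform sample of $\tilde O(k/\epsilon^2)$ points. In high dimension, the $\tilde O(k/\epsilon)$ reads of SPKM-MCMC do not change this.

Three questions remain open. We do not know whether reads after the pass help when $d\ll k/\epsilon^2$. Our instances have coordinates of both signs and a worst-case order, so nonnegative document vectors or random order may be easier. Finally, we do not know whether the additive polynomial term in Theorem 3 can be removed.

## References

D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. In *NIPS*, 2017.

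O. Bachem, M. Lucic, S. H. Hassani, and A. Krause. Fast and provably good seedings for k-means. In *NIPS*, 2016.

K. Chen. On coresets for k-median and k-means clustering in metric and Euclidean spaces and their applications. *SIAM J. Comput.*, 39(3), 2009.

K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. In *STOC*, 2009.

V. Cohen-Addad, K. G. Larsen, D. Saulpic, and C. Schwiegelshohn. Towards optimal lower bounds for k-median and k-means coresets. In *STOC*, 2022.

V. Cohen-Addad, L. Wang, D. P. Woodruff, and S. Zhou. Fast, space-optimal streaming algorithms for clustering and subspace embeddings. arXiv:2504.16229, 2025.

I. S. Dhillon and D. S. Modha. Concept decompositions for large sparse text data using clustering. *Machine Learning*, 42, 2001.

Y. Endo and S. Miyamoto. Spherical k-means++ clustering. In *MDAI*, 2015.

C. Fefferman, S. Mitter, and H. Narayanan. Testing the manifold hypothesis. *J. Amer. Math. Soc.*, 29(4), 2016.

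A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM*, 51(6), 2004.

M. Heinrich, A. Munteanu, and C. Sohler. Asymptotically exact streaming algorithms. arXiv:1408.1847, 2014.

J. Hu, L. Huang, J. Li, and B. Xu. Tight coreset bounds for (k,z)-clustering in Euclidean and doubling metrics. arXiv:2610.34373, 2026.

M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *SoCG*, 1994.

Y. Li, R. Wang, and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. *SIAM J. Comput.*, 50(4), 2021.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. In *FOCS*, 2010.

R. Pratap, A. Deshmukh, P. Nair, and T. Dutt. A faster sampling algorithm for spherical k-means. In *ACML*, PMLR 95:343–358, 2018.

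R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

D. P. Woodruff. Low rank approximation lower bounds in row-update streams. In *NIPS*, 2014.

X. Zhu, Y. Tian, L. Huang, and Z. Huang. Space complexity of Euclidean clustering. arXiv:2403.02971, 2024.
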